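# THE NUMBER OF MOREAU PROXIMATIONS NEEDED TO MINIMIZE A CONVEX FUNCTION OVER THE SEMIDEFINITE CONE

Claude

*Autonomous unpublished manuscript*

A closed proper convex function of a symmetric matrix of order $n$ is to be minimized over the positive semidefinite cone. One point of the central trajectory is given, and the function is accessible only through its Moreau proximations, in Euclidean metrics chosen freely at each step. We determine, up to absolute constants, how many proximations a deterministic method needs to find the optimal value to within $\varepsilon$ times the initial duality gap. For all $\varepsilon$ below an absolute constant, the number is at most two when $n=1$, of order $\sqrt{\log(1/\varepsilon)}$ when $n=2$, and of order $\sqrt n\log(1/\varepsilon)$ when $n\ge3$. In this model, therefore, short-step path following is optimal from order three on, however high the accuracy. In order two it is not, and a faster method is given. Over the nonnegative orthant, by contrast, the number stays bounded as $\varepsilon\downarrow0$. The lower bounds hold already for polyhedral functions.

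## 1. Introduction

Let $S^n$ be the space of real symmetric matrices of order $n$, with the trace inner product, and let $K$ be its positive semidefinite cone. Our subject is the problem

$$(P_0)\qquad v(f)=\min_{x\in K}f(x),$$

where $f$ is closed, proper and convex, together with its extremality conditions

$$(C_0)\qquad (x,y)\in(K\times K)\cap\operatorname{graph}\partial f,\qquad\langle x,y\rangle=0 .$$

McLinden [4] treated these problems with the nonnegative orthant in place of $K$. Moreau's theorem [5] says that $\operatorname{graph}\partial f$ meets each set $\{x+y=b\}$ exactly once. Under an interiority condition, McLinden proved the same for the sets $\{x>0,\ x_ky_k=z_k\ \forall k\}$ with $z>0$, and he reached $(C_0)$ by letting $z\to0$. His trajectory is now called the central path. Its matrix form is $xy=\zeta I$; see [3].

It is shown in [4, §6] that neither theorem is in general a transcription of the other. This suggests a quantitative question: how many of Moreau's proximations does it take to accomplish what the trajectory accomplishes?

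Let $\mathcal F_n$ be the class of closed proper convex $f$ on $S^n$ with $I\in\partial f(I)$. Thus $(I,I)$ is the point of the trajectory at $\zeta=1$, and its duality gap is $n$. A *query* is a pair $(H,b)$, where $H$ is any self-adjoint positive definite operator on $S^n$ and $b\in S^n$. The *reply* consists of

$$x=\operatorname*{argmin}_{x'}\{f(x')+\tfrac12\langle Hx',x'\rangle-\langle b,x'\rangle\}$$

and the value $f(x)$. Equivalently, it locates the pair $(x,y)\in\operatorname{graph}\partial f$ with $Hx+y=b$. A *method* is told $f(I)$, chooses each query deterministically from the earlier replies, and finally outputs a number. Its other computations are unrestricted. Let $N_n(\varepsilon)$ be the least number of queries with which some method finds $v(f)$ to within $\varepsilon n$ for every $f\in\mathcal F_n$.

The main result (Theorem 5) is that, for all $\varepsilon$ below an absolute constant,

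$$N_1(\varepsilon)\le2,\qquad N_2(\varepsilon)\asymp\sqrt{\log(1/\varepsilon)},\qquad N_n(\varepsilon)\asymp\sqrt n\,\log(1/\varepsilon)\quad(n\ge3).$$

The constants implied by $\asymp$ depend on neither $n$ nor $\varepsilon$.

The upper bound for $n\ge3$ is known. It is the path-following estimate of Nesterov and Nemirovskii [7], carried over to nonsmooth $f$ by Tran-Dinh, Kyrillidis and Cevher [11] and to monotone operators by Tran-Dinh, Sun and Lu [12]. Lower bounds such as those of Todd and Ye [10] and of Allamigeon, Gaubert and Vandame [1] concern methods with prescribed directions or neighborhoods. Those of Woodworth and Srebro [13] allow arbitrary methods, but the proximations are taken in multiples of one fixed metric. Here neither the metrics nor the use made of the replies is restricted.

Most of the difficulty lies in keeping $n$ fixed while $\varepsilon\downarrow0$. Linear semidefinite programs cannot serve as hard examples, since $O(n^2)$ queries reveal their data. Nor can any problem over the orthant, where $2^n$ queries suffice at every accuracy (Proposition 2).

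The examples come instead from the failure of strict complementarity, which is also the obstacle in [4, Theorem 9 and Example 1]. We keep a block on which both members of a tentative solution pair vanish. An automorphism of $K$ restores this block after it has been used, so that it can be used indefinitely. The function is built while the method runs, following Nemirovsky and Yudin [6]. This is done for orders two and three in §3, and for large orders in §4.

The method for $n=2$ is in §5. It learns the two radial parameters of the solution only coarsely, and then uses them to shrink the angular uncertainty by a large factor per query. To my knowledge, the rate for $n=2$ and the lower bound for $n\ge3$ at all accuracies are new.

We use the terminology of [9]. The Euclidean (Frobenius) norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

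## 2. Two elementary upper bounds

For $f\in\mathcal F_n$ we have $f(x)\ge f(I)+\operatorname{tr}x-n$, and $\operatorname{dom}f$ meets $\operatorname{int}K$. Hence $(C_0)$ has a solution $(x^0,y^0)$. Monotonicity of $\partial f$, applied to this pair and $(I,I)$, gives

$$|x^0|+|y^0|\le\operatorname{tr}x^0+\operatorname{tr}y^0\le n.\tag{2.1}$$

Any $(x,y)\in(K\times K)\cap\operatorname{graph}\partial f$ satisfies

$$f(x)-\langle x,y\rangle\le v(f)\le f(x).\tag{2.2}$$

The first result is the estimate of [11, 12], with a short proof for the present setting.

**PROPOSITION 1.** *For $f\in\mathcal F_n$ and $0<\varepsilon<1$, a pair $(x,y)\in(K\times K)\cap\operatorname{graph}\partial f$ with $\langle x,y\rangle\le\varepsilon n$ can be found with $\lceil6\sqrt n\log(1/\varepsilon)\rceil$ queries. This number also bounds $N_n(\varepsilon)$.*

*Proof.* Suppose $(u,w)\in\operatorname{graph}\partial f$, with $u$ positive definite and
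$$u^{1/2}wu^{1/2}=\zeta(I-D),\qquad D\in K,\quad|D|\le\tfrac14 .$$
This holds for $(I,I)$ with $\zeta=1$. Put $\theta=1/(6\sqrt n)$ and $\zeta'=(1-\theta)\zeta$. One query finds $(x,y)$ in the graph with $y+\zeta'u^{-1}xu^{-1}=2\zeta'u^{-1}$. Write
$$u^{-1/2}xu^{-1/2}=I+R,\qquad u^{1/2}yu^{1/2}=\zeta'(I-R).$$
Monotonicity gives $|R|\le|\theta I-D|/(1-\theta)\le\frac12$. So $x$ and $y$ are positive definite, and $x^{1/2}yx^{1/2}$ is similar to $\zeta'(I-R^2)$. The supposition is thus reproduced with $\zeta'$, and $\langle x,y\rangle\le n\zeta'$. Iterate, and use (2.2). ∎

Now fix $0<\varepsilon<1$ and set
$$\tau=\frac{\varepsilon}{2n},\qquad\omega=\frac{\varepsilon^2\tau}{16},\qquad f_\tau(x)=f(x)+\frac\tau2|x-I|^2,\qquad\Phi(x)=f(x)+n\operatorname{dist}(x,K).$$
Then $f_\tau\in\mathcal F_n$, and a query to $f_\tau$ costs one query to $f$. Let $(x^*,y^*)$ solve $(C_0)$ for $f_\tau$.

**LEMMA 1.** *One has $\Phi\ge v(f)$ everywhere, and $\Phi(x^*)\le v(f)+\varepsilon n$. If*
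$$\langle Hx^*,x^*\rangle+\langle H^{-1}y^*,y^*\rangle\le\omega,\tag{2.3}$$
*then the reply $x$ of $f_\tau$ to $(H,0)$ also satisfies $\Phi(x)\le v(f)+\varepsilon n$.*

*Proof.* The first assertion follows from $f(x)\ge v(f)+\langle y^0,x\rangle$ and (2.1). The second follows from
$$f_\tau(x^*)\le f_\tau(x^0)\le v(f)+\tau n^2=v(f)+\varepsilon n/2 .$$
For the third, put $y=-Hx$, $z=H^{1/2}x$, $p=H^{1/2}x^*$ and $q=H^{-1/2}y^*$. Then
$$\tau|x-x^*|^2\le\langle x-x^*,y-y^*\rangle=-\langle z-p,z+q\rangle\le\tfrac14|p+q|^2\le\omega/2,$$
so $\operatorname{dist}(x,K)\le\varepsilon/4$. Also
$$f(x)\le f_\tau(x)\le f_\tau(x^*)-\langle z,z-p\rangle\le f_\tau(x^*)+\omega/4 .$$
These estimates give the result. ∎

A method may therefore try several metrics and output the least value of $\Phi$ among its replies. It need not know which metric satisfies (2.3). Lemma 1 and its proof hold equally for the orthant in $R^n$, with $e=(1,\dots,1)$ in place of $I$.

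**PROPOSITION 2.** *Let $f$ be closed proper convex on $R^n$ with $e\in\partial f(e)$. For every $0<\varepsilon<1$, its minimum value over the orthant can be found to within $\varepsilon n$ with $2^n$ queries. In particular, $N_1(\varepsilon)\le2$.*

*Proof.* Try all diagonal $H$ with entries $\omega/n^2$ or $n^2/\omega$. The vectors $x^*,y^*$ have disjoint supports and satisfy (2.1), so one of these metrics satisfies (2.3). ∎

## 3. Lower bounds in orders two and three

Let $n\ge3$ and $k=\lfloor n/3\rfloor$. Partition matrices into blocks $x_{ij}$, $1\le i,j\le3$, with diagonal blocks of orders $n-2k$, $k$, $k$. Let $E\subset S^n$ be the subspace where $x_{11}=0$ and $x_{33}=0$, and write $X$ for the component of $x$ in $E$. We use polyhedral functions of the form

$$f(x)=\begin{cases}\operatorname{tr}x_{33}+g(X)&\text{if }x_{11}=I,\\+\infty&\text{otherwise,}\end{cases}\tag{3.1}$$

where $g$ is the maximum of finitely many affine *pieces* $\ell(X)=\langle Y,X\rangle-d$. Minimizing first in $x_{33}$ reduces a query to $f$ to a query $(H,b)$ to $g$, with $H$ positive definite on $E$. From now on queries are understood in this reduced form.

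Fix a method. We start with $g(X)=\operatorname{tr}X-k/2$, for which $f\in\mathcal F_n$, and add pieces as the method runs. The components in $E$ of $I$ and of the replies so far are called *points*. We add only pieces which do not exceed $g$ at any existing point. This preserves all earlier replies, as well as membership in $\mathcal F_n$.

The *margin* of a point $X$ is $g(X)$. A piece $\langle Y,\cdot\rangle-d$ has *slope* $Y$ and *margin* $d$.

Two changes of coordinates preserve $K$, the form (3.1), and the class of queries.

*Dilation by $\lambda>0$.* Replace $x$ by $DxD$, where $D=\operatorname{diag}(I,\lambda I,\lambda^2I)$, and multiply function values by $\lambda^4$. The blocks $12,13,22,23$ of a point are multiplied by $\lambda,\lambda^2,\lambda^2,\lambda^3$, and those of a slope by $\lambda^3,\lambda^2,\lambda^2,\lambda$. All margins are multiplied by $\lambda^4$.

*Shear by $(A,B)$, where $B^TA=0$.* Replace $x$ by $(I+N)x(I+N)^T$, where the only nonzero blocks of $N$ are $N_{21}=-A$ and $N_{32}=B^T$. Note that $(I+N)^{-1}=I-N$. Points and slopes each undergo an invertible affine map. Their margins become, respectively,

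$$g(X)-\langle BB^T,X_{22}\rangle-2\langle B,X_{23}\rangle,\qquad d-\langle AA^T,Y_{22}\rangle-2\langle A,Y_{21}\rangle.\tag{3.2}$$

Membership in $\mathcal F_n$ always refers to the original coordinates.

**LEMMA 2.** *Suppose that when the method stops, all margins are at least $1$, in coordinates where function values have been multiplied by $\Lambda$. Then the method errs by at least $1/\Lambda$ on some polyhedral member of $\mathcal F_n$.*

*Proof.* Evaluation at $\operatorname{diag}(I,0,0)$ shows that the optimal value is at most $g(0)\le-1$. Adding the constant piece $1$ changes no reply and makes the optimal value at least $1$. ∎

With a query associate the affine set $\Sigma=\{(X,Y):HX+Y=b\}$. Under a change of coordinates it is transformed by the same maps as points and slopes. The next two lemmas hold in any Euclidean space $E$.

**LEMMA 3.** *Suppose $z_i\in E\times E$, $\sum c_i=0$ and $\sum c_iz_i=(V,V)$. Then*
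$$\sum|c_i|\operatorname{dist}(z_i,\Sigma)\ge|V|.$$

*Proof.* Replacing each $z_i$ by its projection on $\Sigma$ turns $(V,V)$ into a pair $(V+P,V+Q)$ parallel to $\Sigma$. So $\langle V+P,V+Q\rangle\le0$, that is, $|2V+P+Q|\le|P-Q|$. It follows that $2|V|\le|P+Q|+|P-Q|\le2|(P,Q)|$, and $|(P,Q)|$ is at most the displayed sum. ∎

**LEMMA 4.** *Let $\delta,c_1\in(0,1]$. Suppose that $\operatorname{dist}(0,\Sigma)\ge c_1\delta$, that all points satisfy $g(X)\ge\delta|X|$, and that all pieces satisfy $d>|Y|$. Then one piece can be added before the query is answered, in such a way that the new point and the new piece satisfy*
$$g(X)\ge c_2\delta(\delta+|X|),\qquad d\ge c_2\delta(\delta+|Y|).$$
*Here $c_2>0$ depends only on $c_1$.*

*Proof.* Let $\varphi(X)=\delta(\sqrt{\delta^2+|X|^2}-\delta)$, and let $X$ be the reply of $\max\{g,\varphi\}$. Add the tangent of $\varphi$ at $X$. This is allowed because $\varphi\le\delta|\cdot|$. The new function has the same subdifferential at $X$ as $\max\{g,\varphi\}$, so its reply is $X$.

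If $|X|\le1$, all former pieces are negative at $X$, and so $(X,\nabla\varphi(X))\in\Sigma$. Since $|\nabla\varphi(X)|\le|X|$, we obtain $|X|\ge c_1\delta/2$ in every case. The new point has margin at least $\varphi(X)$. The new piece has slope of norm at most $\delta$ and margin $\delta^2-\delta^3/\sqrt{\delta^2+|X|^2}$. Both estimates follow. ∎

**THEOREM 1.** *For $n=3$, every method using $m\ge1$ queries errs by at least $\exp(-Cm)$ on some polyhedral $f\in\mathcal F_3$.*

*Proof.* Call $1+|X|$ the size of a point and $1+|Y|$ the size of a piece. Consider the five shears
$$(A,B)=(0,0),\ (\pm1,0),\ (0,\pm1).$$
Each changes a margin by at most $C$ times the size, and multiplies sizes by at most $C$. Hence there is an absolute $M$ with the following property. If all margins are at least $M$ times the sizes, then after any of these shears they are at least the sizes. We maintain the ratio $M$ before each query. Initially a dilation achieves it.

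Let $z_{A,B}\in E\times E$ be the pair that the shear sends to the origin. Its first component has entries $X_{12}=A$ and $X_{22}=A^2$. Its second has entries $Y_{23}=B$ and $Y_{22}=B^2$. The other entries vanish, apart from symmetry. Thus
$$\tfrac12(z_{1,0}+z_{-1,0}+z_{0,1}+z_{0,-1})-2z_{0,0}=(V,V),\qquad V=\operatorname{diag}(0,1,0).$$
Given a query, Lemma 3 shows that one of the five shears makes $\operatorname{dist}(0,\Sigma)\ge c$. Perform it, and answer by Lemma 4 with $\delta=1$.

All margins are now at least $c$ times the sizes. Dilation by $\lambda\ge1$ multiplies these ratios by at least $\lambda$, so an absolute $\lambda$ restores $M$. Lemma 2 completes the proof. ∎

In order two there is no middle block. Uncertainty about a multiplier takes its place, and this uncertainty is gradually used up. The parabolic region and the scaling below are those of [4, Example 1].

**THEOREM 2.** *For $n=2$, every method using $m\ge1$ queries errs by at least $\exp(-Cm^2)$ on some polyhedral $f\in\mathcal F_2$.*

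*Proof.* Let $f$ be finite exactly where $x_{11}=1$, and there let
$$f=t+g(X),\qquad X=(a,t)=(x_{12},x_{22})\in R^2 .$$
Points, pieces and margins are defined as before, and Lemma 2 remains valid. Before each query we maintain, for a large absolute $M$ and a current $\delta\in(0,1]$,

$$g(X)\ge M(1+|a|+\delta|t|),\qquad d\ge M(1+|Y|)\tag{3.3}$$

for all points and pieces.

For $(a_0,\nu)=(0,0)$, $(\pm1,0)$, $(0,\delta)$, consider the change
$$a'=a-a_0,\qquad t'=t-2a_0a+a_0^2,\qquad f'=f/(1+\nu).$$
The change of variables is induced by a congruence of matrices. When $\nu=0$, the margins become
$$g(X)+2a_0a-a_0^2\quad\text{and}\quad d-a_0Y_1-a_0^2(1+Y_2).$$
When $\nu=\delta$, they become $(g(X)-\delta t)/(1+\delta)$ and $d/(1+\delta)$. The affine maps on points and slopes, and their inverses, have bounded coefficients. So for large $M$, each change leaves (3.3) true with $1$ in place of $M$.

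The pair sent to the origin is $z_{a_0,\nu}=((a_0,a_0^2),(-2a_0,\nu))$, and
$$\tfrac\delta2(z_{1,0}+z_{-1,0})+z_{0,\delta}-(1+\delta)z_{0,0}=((0,\delta),(0,\delta)).$$
By Lemma 3, one of the changes makes $\operatorname{dist}(0,\Sigma)\ge c\delta$. Perform it and answer by Lemma 4. All points and pieces then satisfy

$$g(X)\ge c_3\delta(\delta+|a|+|t|),\qquad d\ge c_3\delta(\delta+|Y|),\tag{3.4}$$

with an absolute $c_3\le\frac14$. Now multiply $a,t,f$ by $\lambda,\lambda^2,\lambda^2$, where $\lambda=M/(c_3\delta)$. Slopes become $(\lambda Y_1,Y_2)$, and (3.4) yields (3.3) with $\delta$ replaced by $c_3\delta/M$.

To start, take $f=t-\frac14$, which lies in $\mathcal F_2$, and double its values. Then $g=t-\frac12$ and (3.4) holds with $\delta=1$, so the rescaling just described gives (3.3). Since $\delta$ decreases geometrically, the total factor on function values after $m$ queries is at most $\exp(Cm^2)$. Apply Lemma 2. ∎

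## 4. The lower bound in large orders

We return to (3.1), with $k$ larger than a suitable absolute constant. The aim is to answer
$$T=\lfloor\sqrt k/6000\rfloor$$
queries, instead of one, between successive dilations.

Matrices of order $k$ are identified with elements of $E$ supported on the middle block. For $X\in E$ put
$$[X]=k^{-1/2}|\operatorname{tr}X|+k^{-1/4}|X|,\qquad s(X)=1+[X].$$
Then $[\cdot]$ is a norm, and $k^{-1/4}|X|\le[X]\le2|X|$. In this section the *size* of a point $X$ is $s(X)$, and that of a piece with slope $Y$ is $s(Y)$.

**LEMMA 5.** *A shear with $\|A\|,\|B\|\le6$ and $|A|,|B|\le k^{1/4}$ multiplies sizes by at most an absolute constant $C_0\ge1$.*

*Proof.* We have $\|N\|\le6$ and $|N|\le2k^{1/4}$. With $P=\operatorname{diag}(I,0,0)$, a point $X$ becomes the component in $E$ of
$$X+(NX+XN^T+NXN^T)+(NP+PN^T+NPN^T).$$
The first bracket has norm at most $48|X|$. Its nuclear norm is at most $8|N||X|$, and this bounds the trace of its middle block. The second bracket has norm at most $8|N|$, and its middle block $AA^T$ has trace at most $\sqrt k$. This proves the assertion for points. For slopes, replace $N$ by $-N^T$ and $P$ by $\operatorname{diag}(0,0,I)$. ∎

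Write $P_W$ for the orthogonal projection onto a subspace $W\subset E$, and $\Pi$ for the projection onto the middle block.

**LEMMA 6.** *Let $F\subset R^k$ be a subspace of codimension at most $\sqrt k$. Let $W\subset E$ be a subspace with $\operatorname{tr}(P_W\Pi)\ge k^2/5$, and let $\mathcal L\subset E$ have at most $k$ elements. Then some unit vector $u\in F$ satisfies*
$$|P_W(uu^T)|^2\ge\frac14,\qquad|\langle32uu^T,Z\rangle|\le\frac{[Z]}{20T}\quad\forall Z\in\mathcal L .$$

*Proof.* Let $m=\dim F$, and take $u$ uniformly distributed on the unit sphere of $F$. For $Z\in E$, let $Z_F$ be the compression of $Z_{22}$ to $F$. Then
$$\mathbb E\langle uu^T,Z\rangle^2=\frac{(\operatorname{tr}Z_F)^2+2|Z_F|^2}{m(m+2)} .$$
Sum over an orthonormal basis of $W$. The matrices supported on $F$ have codimension at most $k^{3/2}$ in $S^k$, so
$$\mathbb E|P_W(uu^T)|^2\ge\frac{2(k^2/5-k^{3/2})}{k(k+2)}\ge\frac13 .$$
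This random variable is at most $1$. Hence it is at least $\frac14$ with probability at least $\frac19$.

Next,
$$|\operatorname{tr}Z_F|/m\le(|\operatorname{tr}Z|+k^{1/4}|Z|)/m\le2k^{-1/2}[Z].$$
Let $Z^\circ$ be the traceless part of $Z_F$. For a standard Gaussian vector $\gamma$ in $F$,
$$\mathbb E(\gamma^TZ^\circ\gamma)^4=12|Z^\circ|^4+48\operatorname{tr}((Z^\circ)^4)\le60|Z|^4 .$$
The length and direction of $\gamma$ are independent, and $\mathbb E|\gamma|^8\ge m^4$. Therefore $\mathbb E(u^TZ^\circ u)^4\le60|Z|^4/m^4$. By Markov's inequality, $|u^TZ^\circ u|>6k^{-3/4}|Z|$ has probability at most $1/(20k)$.

Thus with probability at least $\frac{19}{20}$ we have $|\langle uu^T,Z\rangle|\le8k^{-1/2}[Z]$ for all $Z\in\mathcal L$. Since $\frac1{20}<\frac19$ and $256k^{-1/2}\le1/(20T)$, the lemma follows. ∎

**THEOREM 3.** *There are absolute constants $k_0$ and $\lambda>1$ with the following property. If $k=\lfloor n/3\rfloor\ge k_0$ and $r$ is a positive integer, then every method using at most $rT$ queries errs by at least $(k/400)\lambda^{-4r}$ on some polyhedral $f\in\mathcal F_n$.*

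*Proof.* We may assume that exactly $rT$ queries are made, and we answer them in $r$ stages of $T$ each. Points and pieces, together called *objects*, have age $0$ during the stage that creates them. Ages increase by one after each stage. At the start of each stage we shall have:

(4.1) *There are at most $3T$ objects of each age $j\ge1$, and each has margin at least $2^{j+1}$ times its size.*

For the first stage, give the initial point and piece age $1$, and dilate by $(400/k)^{1/4}$. The point and the slope both become $20k^{-1/2}$ times the identity of the middle block. Their sizes are at most $41$ and their margins are $200$. So (4.1) holds.

Consider one stage. Call an object *recent* if its age is at most $\log_2k$, and *old* otherwise. Each query will create one point and two pieces, so there are never more than $k/10$ recent objects. An old object has margin at least $2k$ times its size.

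After $i$ queries of the stage we shall have orthonormal vectors $u_1,v_1,\dots,u_i,v_i$ in $R^k$. Put
$$q=32\sum_{j\le i}u_ju_j^T,\qquad p=32\sum_{j\le i}v_jv_j^T,\qquad\theta=1-\frac i{2T}.$$
The choice of $T$ ensures $[p],[q]\le1$. We maintain

$$g(X)-\langle q,X\rangle\ge\max\{\theta s(X),\,2\theta s(X)-5\}\quad\text{for recent points }X,\tag{4.2}$$

$$\ell(p)\le-\theta s(Y)/10\quad\text{for recent pieces }\ell\text{ with slope }Y.\tag{4.3}$$

For $i=0$ these follow from (4.1). Suppose they hold for some $i<T$, and let $(H,b)$ be the next query.

*Step 1: an auxiliary problem.* Order an orthonormal eigenbasis of $H$ by increasing eigenvalue. Each vector contributes at most $1$ to $\operatorname{tr}\Pi=k(k+1)/2$. So the basis can be split into an initial and a final part, spanning $E_-$ and $E_+$, with $\operatorname{tr}(P_{E_\pm}\Pi)\ge k^2/4$. Choose $\sigma>0$ such that $\bar H=H/\sigma$ has eigenvalues at most $1$ on $E_-$ and at least $1$ on $E_+$.

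Let $(\hat X,t)\in E\times R$ minimize
$$\max\{g(X),\ \langle q,X\rangle+\theta s(X)-t,\ \langle q,X\rangle+2\theta s(X)-5\}+\tfrac12\langle HX,X\rangle-\langle b,X\rangle+\tfrac\sigma2t^2,$$
and let $h$ be the value of the maximum there. There are nonnegative multipliers with sum $1$, vanishing on inactive terms, and a subgradient $Z\in\partial s(\hat X)$, such that

$$H\hat X+\sum_\ell\mu_\ell Y_\ell+\mu'(q+\theta Z)+\mu''(q+2\theta Z)=b,\qquad\sigma t=\mu'.\tag{4.4}$$

Here $\ell$ runs over the pieces of $g$. A single $Z$ suffices because $\partial s(\hat X)$ is convex. It satisfies
$$\langle Z,\cdot\rangle\le[\cdot],\qquad\langle Z,\hat X\rangle=[\hat X],\qquad|Z|\le2 .$$
We have $t\ge0$. If $t>0$, the second term of the maximum is active, and comparison with the third gives

$$s(\hat X)\le10,\qquad t\le5.\tag{4.5}$$

*Step 2: a direction to replace the variable $t$.* Let $\mathcal L$ consist of the recent points, the slopes of the recent pieces, and $\hat X,Z,p,q$. Put
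$$W_-=\{\alpha\in E_-:\alpha\perp\mathcal L,\ \bar H\alpha\perp\mathcal L\}.$$
Apply Lemma 6 to $W_-$ and $\mathcal L$ to obtain $u$ orthogonal to all earlier $u_j,v_j$. Let $\alpha=\frac12P_{W_-}(uu^T)$. Then put
$$W_+=\{\beta\in E_+:\beta\perp\mathcal L,\ \bar H^{-1}\beta\perp\mathcal L\cup\{uu^T\}\}.$$
Apply Lemma 6 to $W_+$ and $\mathcal L\cup\{\bar H\alpha\}$ to obtain $v$ orthogonal to $u$ and to all earlier vectors. Let $\beta=\frac12P_{W_+}(vv^T)$. Both applications are legitimate, since $W_\pm$ has codimension at most $k$ in $E_\pm$.

Set $u_{i+1}=u$, $v_{i+1}=v$, $\kappa=32uu^T$, $\pi=32vv^T$, and
$$U=\alpha-\bar H^{-1}\beta,\qquad V=\bar HU=\bar H\alpha-\beta .$$
Each of $\alpha,\bar H\alpha,\beta,\bar H^{-1}\beta$ has norm at most $\frac12$. The construction therefore gives

$$U,V\perp\mathcal L,\qquad|U|,|V|\le1,\qquad\langle\kappa,U\rangle\ge4,\qquad\langle\pi,V\rangle\le-3.\tag{4.6}$$

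*Step 3: the reply.* Add the two pieces
$$\ell'(X)=\langle q+\theta Z+V,X\rangle+\theta-t(1-\langle U,V\rangle),$$
$$\ell''(X)=\langle q+2\theta Z,X\rangle+2\theta-5 .$$
Their sizes are at most $10$, and the constant term of $\ell'$ is at most $\theta$. At a recent point they do not exceed $g$, by (4.2) and $V\perp\mathcal L$. At an old point $X$ they are at most $10\sqrt k\,s(X)+1\le g(X)$. So they may be added.

We claim that the reply of the enlarged function is $X^+=\hat X-tU$, with value $h$. By (4.6), the values of $\ell'$ and $\ell''$ at $X^+$ equal those of the second and third terms of the auxiliary maximum at $(\hat X,t)$. Every earlier recent piece has the same value at $X^+$ as at $\hat X$. If $t=0$, so does every old piece.

If $t>0$, then (4.5) gives $|\hat X|,|X^+|\le15k^{1/4}$. Every old piece is then at most $-k$ at both places, whereas
$$h\ge\langle q,\hat X\rangle-5\ge-10\sqrt k-5>-k .$$
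So in either case the enlarged function has value $h$ at $X^+$, and every piece carrying a positive multiplier in (4.4) is active there. (The multipliers $\mu',\mu''$ go to $\ell',\ell''$.) Since $HX^+=H\hat X-\mu'V$, equation (4.4) is the optimality condition for $X^+$. This proves the claim.

*Step 4: the induction.* Let $\theta^+=\theta-1/(2T)$. For the earlier recent objects, the bounds from Lemma 6 give (4.2) and (4.3) with $q+\kappa$, $p+\pi$, $\theta^+$. For the new point,
$$\begin{aligned}h-\langle q+\kappa,X^+\rangle&\ge\max\{\theta s(\hat X)-t,\ 2\theta s(\hat X)-5\}-\frac{s(\hat X)}{20T}+4t\\&\ge\max\{\theta^+s(X^+),\ 2\theta^+s(X^+)-5\},\end{aligned}$$
because $s(X^+)\le s(\hat X)+2t$. For the new pieces, use
$$\langle q,p+\pi\rangle=0,\qquad\langle Z,p+\pi\rangle\le1,\qquad\langle V,p+\pi\rangle\le-3 .$$
These show that both pieces are at most $-1$ at $p+\pi$, which gives (4.3). Thus all $T$ queries can be answered.

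*Step 5: restoring the middle block.* After the $T$ queries, put
$$A=\sqrt{32}\sum_jv_ja_j^T,\qquad B=\sqrt{32}\sum_ju_jb_j^T .$$
Here the $a_j\in R^{n-2k}$ are orthonormal, with $v_j^TY_{21}a_j=0$ for all slopes $Y$ of recent pieces. The $b_j\in R^k$ are orthonormal, with $u_j^TX_{23}b_j=0$ for all recent points $X$. They can be chosen successively, since each is subject to fewer than $k$ linear conditions.

Then $AA^T=p$, $BB^T=q$ and $B^TA=0$, and the hypotheses of Lemma 5 hold. Perform this shear. By (3.2), the new margins compare with the former sizes as follows.

- An object of age $0$ has margin at least $\frac1{20}$ of its size, by (4.2) and (4.3) with $\theta=\frac12$.
- A recent object of positive age loses at most $\frac1{20}$ of its size from its margin, by the $T$ bounds from Lemma 6.
- An old object loses at most $3\sqrt k$ times its size, by the Cauchy–Schwarz inequality. This is less than half its margin.

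After the shear, an object of age $j\ge0$ therefore has a ratio of margin to size of at least $2^j/(20C_0)$. Dilation by $\lambda=80C_0$ raises this to at least $2^{j+2}$, which is (4.1) for the next stage.

After $r$ stages all margins exceed $1$, and function values have been multiplied by $(400/k)\lambda^{4r}$. Lemma 2 completes the proof. ∎

## 5. A faster method in order two

**THEOREM 4.** *For all sufficiently small $\varepsilon$, $N_2(\varepsilon)\le C\sqrt{\log(1/\varepsilon)}$.*

*Proof.* All queries are made to $f_\tau$. By Lemma 1 it suffices to produce a bounded number of metrics, one of which satisfies (2.3). Put
$$L=\log(1/\varepsilon),\qquad R=\exp\sqrt L,\qquad\delta=R^{-4},\qquad\varepsilon_1=\omega/8 .$$
Note that $\log(1/\varepsilon_1)=O(L)$.

Identify $S^2$ isometrically with pairs $(x_0,\bar x)$ of a number and a plane vector, so that $K=\{x_0\ge|\bar x|\}$. If $x_0^*\le\varepsilon_1$ or $y_0^*\le\varepsilon_1$, then by (2.1) one of the scalar metrics $\varepsilon_1^{\pm1}$ satisfies (2.3). We include both in our list. In the remaining case, complementarity gives
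$$x^*=r^*(1,w),\qquad y^*=s^*(1,-w),\qquad|w|=1,\qquad(r^*,s^*)\in[\varepsilon_1,2]^2 .$$

For a linear automorphism $G$ of $K$ and numbers $r,s>0$, the *test at $(r,s)$ in the frame $G$* is the query
$$Gx/r+G^{-T}y/s=(2,0).$$
Write its reply and the solution as
$$Gx=r(1+a,\rho u),\qquad G^{-T}y=s(1-a,-\rho u),$$
$$Gx^*=r\xi(1,w_G),\qquad G^{-T}y^*=s\eta(1,-w_G),$$
where $u,w_G$ are unit vectors and $\rho\ge0$. Put $\alpha=1-a-\rho$, $\beta=1+a-\rho$ and $\gamma=(\alpha^2+\beta^2)^{1/2}$. Expanding $\langle x-x^*,y-y^*\rangle\ge0$ gives

$$0\le\rho(1-\langle u,w_G\rangle)(\xi+\eta)\le\alpha(1-\xi)+\beta(1-\eta)-\gamma^2/2.\tag{5.1}$$

If $\gamma=0$, the reply solves $(C_0)$ for $f_\tau$, and we are done. So assume $\gamma>0$ in every test.

FIRST PHASE: REDUCTION TO A SEGMENT. Use the identity frame. The right side of (5.1) is a known nonconstant affine function $\phi$ of $(r^*,s^*)$. It is nonnegative at the true parameters and negative at the test point.

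Give the square $[\varepsilon_1,4]^2$ the measure $dr\,ds/(rs)$. Let $\Omega$ be the part of it where all functions $\phi$ obtained so far are nonnegative. By Rado's theorem [8], there is a point such that every closed half-plane containing it carries at least one third of the measure of $\Omega$. A test there removes at least one third of the measure. After $O(\log(L/\delta))=O(\sqrt L)$ tests, the measure is below $\log^2(1+\delta)$.

For each of these functions $\phi=\phi_0-\phi_1r-\phi_2s$, consider the half-plane

$$\phi(r,s)\ge\delta(|\phi_1|r+|\phi_2|s).\tag{5.2}$$

No point of $[\varepsilon_1,2]^2$ lies in all of them, for otherwise $\Omega$ would contain $[r,(1+\delta)r]\times[s,(1+\delta)s]$. Helly's theorem in the plane lets us select at most three of them having no common point in that square. The pair $(r^*,s^*)$ violates (5.2) for one of these. So the corresponding line $\phi=0$ contains a point $(r^\circ,s^\circ)\in[\varepsilon_1/2,4]^2$ with

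$$|\log(r^*/r^\circ)|\le2\delta,\qquad|\log(s^*/s^\circ)|\le2\delta.\tag{5.3}$$

Split the part of each selected line in this last square according to which of $|dr|/r$ and $|ds|/s$ is larger. This gives at most six segments. The second phase is run separately for each, starting from the identity frame.

SECOND PHASE: BISECTION OR CHANGE OF FRAME. By symmetry, suppose the segment is $s=\sigma(r)$, $r_-\le r\le r_+$, where $\sigma$ is affine and $r|\sigma'|\le\sigma(r)$. Let $j$ be the number of changes of frame made so far, and put
$$D=\log(r_+/r_-),\qquad l=\tfrac14\min\{D,1\},\qquad m=r_-\min\{e^{D/2},R\}.$$
Test at $R^{-j/2}(m,\sigma(m))$. With $\kappa=m\sigma'/\sigma(m)\in[-1,1]$, form the affine function
$$\Psi(z)=(\alpha+\kappa\beta)(1-z)+8\delta\gamma(1+z)-\gamma^2/2 .$$

(a) If $D>\delta$ and $\Psi$ is negative at $e^l$ or at $e^{-l}$, then it is negative on all of $[e^l,\infty)$ or on all of $(0,e^{-l}]$. Accordingly replace $r_+$ by $me^l$, or $r_-$ by $me^{-l}$.

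(b) Otherwise, follow $G$ by the automorphism
$$(x_0,\langle u,\bar x\rangle)\mapsto(x_0\cosh\chi-\langle u,\bar x\rangle\sinh\chi,\ \ \langle u,\bar x\rangle\cosh\chi-x_0\sinh\chi),$$
which fixes the component of $\bar x$ orthogonal to $u$. Here $e^{2\chi}=R$.

Stop after $J=\lceil2\log(4/\varepsilon_1)/\log R\rceil=O(\sqrt L)$ steps of type (b), and add $H=G^TG$ to the list of metrics.

We count the steps of type (a). While $D>2\log R$, such a step either brings $D$ below $2\log R$ or lowers it by $\log R-\frac14$. Afterwards it multiplies $D$ by at most $\frac34$. Initially $D=O(L)$, and these steps cease once $D\le\delta$. So there are $O(\sqrt L)$ of them, whichever segment is used.

It remains to justify the run for a segment containing $(r^\circ,s^\circ)$. We claim that throughout this run $r^\circ\in[r_-,r_+]$, and that the first coordinates of $Gx^*$ and $G^{-T}y^*$ equal $R^{-j/2}r^\circ$ and $R^{-j/2}s^\circ$ up to factors in $[e^{-3\delta},e^{3\delta}]$. This holds initially by (5.3).

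Assume the claim before a test, and put $z=r^\circ/m$. Then $s^\circ/\sigma(m)=1+\kappa(z-1)\le2+z$, and so
$$|\xi-z|+|\eta-1-\kappa(z-1)|\le8\delta(1+z).$$
The right side of (5.1) is therefore at most $\Psi(z)$. In particular $\Psi(z)\ge0$, so a step of type (a) retains $r^\circ$.

Consider a step of type (b). If $D\le\delta$, then $|\xi-1|,|\eta-1|\le C\delta$. In that case (5.1) gives $\gamma\le C\delta$, and its right side is at most $C\delta^2$. If $D>\delta$, then $\Psi(e^{\pm l})\ge0$, and hence
$$0\le\Psi(1)=16\delta\gamma-\gamma^2/2\le128\delta^2 .$$
It follows that $\gamma\le32\delta$ and $|\Psi'|\le C\delta^2/l$. Also $z\ge1/R$ and $|\log z|\le D$, so $|z-1|\le4lRz$. Therefore $\Psi(z)\le C\delta^2Rz$.

In both cases $\rho=1-(\alpha+\beta)/2\ge\frac12$ and $\xi\ge z/2$. Thus (5.1) yields
$$1-\langle u,w_G\rangle\le C\delta^2R .$$
The change of frame multiplies both first coordinates by
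$$\cosh\chi-\langle u,w_G\rangle\sinh\chi=R^{-1/2}\Big(1+\tfrac12(R-1)(1-\langle u,w_G\rangle)\Big).$$
The logarithm of the last bracket lies between $0$ and $C\delta^2R^2=C\delta R^{-2}$. For small $\varepsilon$, the sum of $J$ such terms is at most $\delta$. This proves the claim.

At the end, both first coordinates are at most $2e^\delta R^{-J/2}\le\varepsilon_1$. Hence $|Gx^*|^2+|G^{-T}y^*|^2\le4\varepsilon_1^2\le\omega$, which is (2.3) for $H=G^TG$. ∎

## 6. The three rates, and comparison with the orthant

**THEOREM 5.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$, the deterministic query complexity of the class $\mathcal F_n$ satisfies:*

(i) $N_1(\varepsilon)\le2$;

(ii) $c\sqrt{\log(1/\varepsilon)}\le N_2(\varepsilon)\le C\sqrt{\log(1/\varepsilon)}$;

(iii) $c\sqrt n\log(1/\varepsilon)\le N_n(\varepsilon)\le C\sqrt n\log(1/\varepsilon)$ *for every* $n\ge3$.

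*The lower bounds remain true for the polyhedral members of $\mathcal F_n$.*

*Proof.* Part (i) is in Proposition 2, and (ii) follows from Theorems 2 and 4. The upper bound in (iii) is Proposition 1.

If $\lfloor n/3\rfloor\ge k_0$, then $n\le4k$, and Theorem 3 gives $N_n(\varepsilon)>rT$ whenever $1600\varepsilon<\lambda^{-4r}$. This is the lower bound for such $n$. For each of the finitely many other $n\ge3$, regard a function in $\mathcal F_3$ as a function of the matrices $\operatorname{diag}(x,I)\in S^n$, equal to $+\infty$ elsewhere. This shows $N_n(\varepsilon)\ge N_3(\varepsilon n/3)$, and Theorem 1 applies. ∎

**COROLLARY 5A.** *Let $n\ge3$ and $0<\zeta\le\varepsilon_0$. A deterministic method which, for every $f\in\mathcal F_n$, obtains among its replies a pair $(x,y)\in K\times K$ with $\langle x,y\rangle\le n\zeta$ needs at least $c\sqrt n\log(1/\zeta)$ queries in the worst case. This order is attained.*

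*Proof.* Combine (2.2), Theorem 5 and Proposition 1. ∎

For $n\ge3$, then, no deterministic use of Moreau proximations reaches the gap of the central point $xy=\zeta I$ faster in the worst case, beyond a constant factor, than following the trajectory in short steps.

The reason for the difference from the setting of [4] is geometric. The complementary pairs of the orthant lie in finitely many subspaces, each a limit of query sets. For matrices of order three, the five complementary pairs in the proof of Theorem 1 cannot all be close to one query set, and the dilations reproduce this configuration at every scale. A different separation between orders two and three is Fawzi's theorem [2] that the cone of order three has no second-order cone representation.

The lower bounds have two limitations. They concern deterministic methods only. They also use functions whose number of pieces grows with the number of queries, so they do not bound the running time for semidefinite programs given explicitly.
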